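\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}

\title{Exact Brunovsky forms of discrete-time nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin showed that a linearly controllable discrete-time system with one input has a unique Brunovsky form modulo terms of order three. We remove the remainder and allow any number of inputs and any controllability indices. Near an equilibrium with controllable linear part and independent inputs, every discrete-time system is feedback equivalent to an exact Brunovsky form. The transformation comes from finitely many compositions and inversions, so it is $C^r$, analytic or Nash whenever the system is. Under additive feedback tangent to the identity it is unique, subject to a side condition that is empty for equal indices. Invertible uncontrollable dynamics on an invariant manifold are also allowed. For linearly controllable systems under general feedback we find all normalizing transformations. For analytic such systems, formal equivalence implies analytic equivalence if there is one input or if the quadratic part is generic. Without genericity this fails for every number of inputs greater than one.
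\end{abstract}

\section{Introduction}

A controllable linear system in discrete time, with $n$ states and $m$ independent inputs, can be brought by a linear change of coordinates and feedback to the Brunovsky form \cite{Br}
\begin{equation}\label{lin}
\xi_{a,i}^+=\xi_{a,i+1},\qquad 1\le a\le m,\quad 1\le i\le\kappa_a .
\end{equation}
Here $\xi^+$ stands for $\xi(t+1)$, and the positive integers $\kappa_a$, whose sum is $n$, are the controllability indices. Throughout, the variable that follows the last state of a chain is the input of that chain: $\xi_{a,\kappa_a+1}=\mu_a$. We ask what replaces \eqref{lin} for a nonlinear system
\begin{equation}\label{sys}
\xi^+=F(\xi,\mu),\qquad F(0,0)=0,
\end{equation}
near the origin.

In continuous time, Kang and Krener \cite{KK} answered this question up to second order. Forms of every degree followed, for one input \cite{Ka,TR} and for several \cite{Ta}. These are formal series, and their convergence was posed as a problem in \cite{KK2}. In discrete time, quadratic forms were studied by Barbot, Monaco and Normand-Cyrot \cite{BMN} and by Jin \cite{Jin}. Jin used the quadratic parts of the transformations
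\begin{equation}\label{add}
x=\varphi(\xi),\quad \mu=\nu+\alpha(\xi),\qquad
\varphi(0)=0,\quad D\varphi(0)=I,\quad \alpha(0)=0,\quad D\alpha(0)=0,
\end{equation}
which we call \emph{additive}. He proved that, for $m=1$, a system with linear part \eqref{lin} is carried by a unique quadratic transformation to a unique form
\begin{equation}\label{jin}
x_i^+=x_{i+1}+\nu\sum_{j=1}^i\bar G_{ij}x_j+O(x,\nu)^3,\qquad 1\le i\le n .
\end{equation}
Krener and Li \cite{KL} then obtained quadratic and cubic forms that allow uncontrollable modes. Hamzi and Tall \cite{HT} and Monaco and Normand-Cyrot \cite{MN} obtained single-input forms of every degree. These works normalize one degree at a time, so their conclusions hold to finite order or formally. Exact forms are known under integrability conditions, which single out the linearizable systems \cite{Ja,LAM,AKM} or other special classes \cite{Ko}. We know of no earlier convergence theorem for the discrete forms of a general system, and of no discrete form of all degrees for arbitrary indices.

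Our main result, Theorem \ref{main}, needs no integrability condition. Every system \eqref{sys} with linear part \eqref{lin} is carried by an additive transformation, as regular as $F$, to
\begin{equation}\label{form}
x_{a,i}^+=x_{a,i+1}+f_{a,i}(x,\nu),\qquad
f_{a,i}=0\ \text{ on }\ \{\nu=0\}\cup\{x_{b,j}=0\text{ for all $b$ and all }j\le i\}.
\end{equation}
For equal indices the transformation is unique. For unequal indices it is unique once each $\alpha_a$ is required to vanish on a certain submanifold. For an analytic system with one input, \eqref{form} reads
\begin{equation}\label{one}
x_i^+=x_{i+1}+\nu\sum_{j=1}^i x_j\,G_{ij}(x_j,\dots,x_n,\nu)
\end{equation}
with analytic $G_{ij}$, and \eqref{jin} is its truncation. The theorem also covers uncontrollable modes, provided they have no zero eigenvalue and are tangent to an invariant manifold. Several inputs and uncontrollable modes are the two extensions proposed at the end of \cite{Jin}.

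We keep the plan of \cite{Jin}: describe equivalent systems, extract a necessary condition on the first new coordinate, and compute everything else from it. In place of Taylor coefficients we use two finite trajectories through each state. One arrives from the origin and determines the first coordinate of each chain. The other returns to the origin and determines the feedback and the remaining coordinates. The map from input sequences to states is a classical tool, used for exact linearization in \cite{LAM}, and dead-beat feedback is classical too. What we add is that together they normalize systems that cannot be linearized.

Section 2 recalls the linear case. Section 3 proves the main theorem, and Section 4 passes to general feedback. Section 5 compares formal and analytic equivalence. Section 6 gives an algorithm and two examples, and Section 7 lists what remains open.

\section{Review: trajectories of the linear Brunovsky form}

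A linear system with independent inputs, controllable or not, is feedback equivalent to
\begin{equation}\label{lin0}
\xi_0^+=A_0\xi_0,\qquad \xi_{a,i}^+=\xi_{a,i+1},
\end{equation}
where $\xi_0\in\R^{n_0}$ collects the uncontrollable modes. Put $k=\max_a\kappa_a$ and $M=\R^{n_0}\times\{0\}$. Along a trajectory,
\begin{equation}\label{past}
\xi_{a,i}(t)=\mu_a(t+i-\kappa_a-1),
\end{equation}
provided the time on the right is not earlier than the initial time. We use two consequences.

First, chain $a$ at time $0$ is the list $\mu_a(-\kappa_a),\dots,\mu_a(-1)$. Second, for a trajectory that starts at time $0$, the $k$ numbers
\begin{equation}\label{list}
\xi_{a,1}(\kappa_a),\dots,\xi_{a,1}(k-1),\quad \xi_{a,1}(k),\dots,\xi_{a,\kappa_a}(k)
\end{equation}
are $\mu_a(0),\dots,\mu_a(k-1)$, whatever the initial state. The inverse and implicit function theorems will carry both facts over to nonlinear systems.

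From now on all maps are germs at the origin in a fixed class $\C$. This may be $C^r$ with $1\le r\le\infty$, real analytic, Nash (analytic and algebraic), or formal power series. Each class is closed under composition and satisfies the inverse and implicit function theorems. In the formal class, a ``point'' is a vector of formal series without constant term in auxiliary variables. With this reading, the arguments of Sections 3 and 4 apply to all classes at once.

\section{Computation of exact Brunovsky forms}

In this section $F\in\C$ has state $\xi=(\xi_0,(\xi_{a,i}))$ and satisfies:
\begin{itemize}
\item[(H1)] its linear part is \eqref{lin0}, with $A_0$ invertible;
\item[(H2)] $F((\xi_0,0),0)=(\Lambda(\xi_0),0)$ for some map $\Lambda$.
\end{itemize}
Then $\Lambda$ is a local diffeomorphism. In the linearly controllable case $n_0=0$ and $M=\{0\}$, and the hypotheses only say that the linear part has been put in the form \eqref{lin}.

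\subsection{Equivalent systems of \eqref{sys}}

\begin{definition}
The \emph{shift} is the system $S$ with $S_0(x,\nu)=\Lambda(x_0)$ and $S_{a,i}(x,\nu)=x_{a,i+1}$. For $0\le i\le k$ let
\begin{align*}
W_i&=\{x:\ x_{b,j}=0\text{ for all $b$ and }j\le\min(i,\kappa_b)\},\\
V_i&=\{(x,\nu):\ x\in W_i,\text{ and $\nu_b=0$ whenever }\kappa_b<i\}.
\end{align*}
\end{definition}

\noindent\textbf{Properties of $W_i$ and $V_i$.} The following are immediate.
\begin{enumerate}
\item Both sequences decrease, $W_0$ is the whole state space, and $W_k=M$.
\item $V_i$ is given by the vanishing of all $x_{b,j}$ with $j\le i$, inputs included. In particular $V_1=W_1\times\R^m$.
\item $S(V_i)\subset W_{i-1}$ for $i\ge1$.
\end{enumerate}

\begin{definition}
A system $\bar F$ with linear part \eqref{lin0} is a \emph{Brunovsky form} if
\begin{itemize}
\item[(B1)] $\bar F(x,0)=S(x,0)$;
\item[(B2)] $\bar F_{a,i}(x,\nu)=x_{a,i+1}$ on $V_i$, for all $a$ and $1\le i\le\kappa_a$.
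\end{itemize}
An additive transformation \eqref{add} is \emph{normalized} if
\begin{itemize}
\item[(N)] $\varphi$ is the identity on $M$, and $\alpha_a=0$ on $\varphi^{-1}(W_{\kappa_a})$ for each $a$.
\end{itemize}
\end{definition}

If $n_0=0$ and the indices are equal, every additive transformation is normalized.

\begin{definition}\label{defR}
Given $w=(w_0,(w_{a,i}))$, start \eqref{sys} at $\xi(-k)=(\Lambda^{-k}(w_0),0)$ and apply the inputs
\[
\mu_a(t)=\begin{cases}0,&-k\le t<-\kappa_a,\\ w_{a,\kappa_a+1+t},&-\kappa_a\le t\le-1.\end{cases}
\]
We call this the \emph{incoming trajectory} of $w$, and put $R(w)=\xi(0)$.
\end{definition}

\begin{lemma}\label{reach}
The map $R$ belongs to $\C$, has $DR(0)=I$, and is the identity on $M$. Moreover
\begin{equation}\label{shift}
F(R(w),\mu)=R(S(w,\mu))\qquad\text{for }(w,\mu)\in V_1 .
\end{equation}
\end{lemma}

\begin{proof}
The map is a finite composition. Its derivative is given by \eqref{past}, and its restriction to $M$ by (H2).

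Let $w\in W_1$. Then $\mu_a(-\kappa_a)=w_{a,1}=0$ for each $a$. In particular $\mu(-k)=0$, so $\xi(-k+1)=(\Lambda^{-k}(\Lambda(w_0)),0)$. Delete the first step of the incoming trajectory, append a step with input $\mu$, and lower all times by one. The result is the incoming trajectory of $S(w,\mu)$.
\end{proof}

Thus $w=R^{-1}(\xi)$ is a coordinate system in which \eqref{sys} agrees with the shift on $V_1$. We put
\begin{equation}\label{h}
h_a(\xi)=(R^{-1}(\xi))_{a,1}.
\end{equation}

\begin{lemma}\label{dead}
For each $\xi=\xi(0)$ near the origin there is exactly one small input sequence $\mu(0),\dots,\mu(k-1)$ such that
\begin{equation}\label{D}
h_a(\xi(t))=0\quad(1\le a\le m,\ \kappa_a\le t<k),\qquad \xi(k)\in M .
\end{equation}
Let $\alpha(\xi)=\mu(0)$ and $K(\xi)=F(\xi,\alpha(\xi))$. Then $\alpha\in\C$, $D\alpha(0)=0$, $\alpha=0$ on $M$, and
\begin{equation}\label{nil}
K^k(\xi)\in M,\qquad h_a\circ K^t=0\quad\text{for }t\ge\kappa_a .
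\end{equation}
\end{lemma}

\begin{proof}
There are $mk$ equations in \eqref{D}. By \eqref{list}, their linearization says that the $mk$ inputs vanish, and it does not involve $\xi$. The implicit function theorem gives a unique solution, which lies in $\C$ and has zero linear part. On $M$ the zero sequence is a solution, so $\alpha=0$ there.

Prolong a solution by $\mu(k)=0$. Since $M$ is invariant and $h_a=0$ on $M$, the trajectory $\xi(1),\dots,\xi(k+1)$ satisfies \eqref{D} with initial state $\xi(1)$. By uniqueness and induction, $\mu(t)=\alpha(\xi(t))$ and $\xi(t)=K^t(\xi)$ for $t\le k$. From time $k$ on, $K^t(\xi)$ stays in $M$. This gives \eqref{nil}.
\end{proof}

\subsection{A necessary condition for the transformations}

\begin{lemma}\label{nec1}
If a normalized additive transformation $(\varphi',\alpha')$ carries $F$ to a Brunovsky form, then $\varphi'_{a,1}=h_a$ for all $a$.
\end{lemma}

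\begin{proof}
Write the incoming trajectory of $w$ in the new variables, $x(t)=\varphi'(\xi(t))$ and $\nu(t)=\mu(t)-\alpha'(\xi(t))$. We show for $i=k,k-1,\dots,0$ that
\begin{equation}\label{ind}
x(-i)\in W_i,\qquad x_{a,i+1}(-i)=w_{a,1}\quad\text{whenever }\kappa_a>i .
\end{equation}
For $i=k$ this holds because $\varphi'$ fixes $M$.

Suppose it holds for some $i\ge1$. If $\kappa_b\le i$, then $x(-i)\in W_{\kappa_b}$, and (N) gives $\nu_b(-i)=\mu_b(-i)$. This number is $0$ if $\kappa_b<i$, and is $w_{b,1}$ if $\kappa_b=i$. Hence $(x(-i),\nu(-i))$ lies in $V_i$, and so in $V_j$ for every $j\le i$. By (B2),
\[
x_{a,j}(-i+1)=x_{a,j+1}(-i)\qquad\text{for }j\le\min(i,\kappa_a).
\]
The right side is $0$ for $j<i$ and is $w_{a,1}$ for $j=i$. This is \eqref{ind} for $i-1$.

For $i=0$ we obtain $\varphi'_{a,1}(R(w))=w_{a,1}$.
\end{proof}

\begin{lemma}\label{nec2}
Let an additive transformation $(\varphi',\alpha')$ carry $F$ to a system that satisfies {\rm(B1)}. Suppose that $\varphi'$ is the identity on $M$ and $\varphi'_{a,1}=h_a$ for all $a$. Then $\alpha'$ is the feedback $\alpha$ of Lemma \ref{dead}, and $\varphi'$ is the map $\varphi$ given by
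\begin{equation}\label{phi}
\varphi_{a,i}=h_a\circ K^{i-1},\qquad \varphi_0=\Lambda^{-k}\circ(K^k)_0 .
\end{equation}
\end{lemma}

\begin{proof}
Apply the feedback $\mu=\alpha'(\xi)$. By (B1), $x(t)=\varphi'(\xi(t))$ obeys $x^+=S(x,0)$. Therefore $h_a(\xi(t))=x_{a,1}(t)$ equals $x_{a,t+1}(0)$ for $t<\kappa_a$, and vanishes for $t\ge\kappa_a$. Also $x(k)=(\Lambda^k(x_0(0)),0)$ lies in $M$, so $\xi(k)=x(k)$. The trajectory thus satisfies \eqref{D}, which gives $\alpha'=\alpha$ and $\xi(t)=K^t(\xi(0))$. The expressions just found for $x(0)$ are then \eqref{phi}.
\end{proof}

\subsection{Computation of the Brunovsky form and the transformation}

\begin{theorem}\label{main}
Let $F\in\C$ satisfy {\rm(H1)} and {\rm(H2)}. There is exactly one normalized additive transformation of class $\C$ that carries $F$ to a Brunovsky form. Its feedback is given by Lemma \ref{dead}, and its change of coordinates by \eqref{phi}.
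\end{theorem}

\begin{proof}
Uniqueness follows from Lemmas \ref{nec1} and \ref{nec2}.

For existence, take $\alpha$ and $\varphi$ as stated. The linear part of $K$ is \eqref{lin0} with zero input, so $D\varphi(0)=I$. On $M$ we have $K(\xi_0,0)=(\Lambda(\xi_0),0)$, so $\varphi$ is the identity there. The same fact and \eqref{nil} give $\varphi(K(\xi))=S(\varphi(\xi),0)$, which is (B1).

For the remaining conditions we use the coordinates $w=R^{-1}(\xi)$, keeping the names $F,K,\alpha,\varphi,h_a$. Now $h_a=w_{a,1}$, and $F=S$ on $V_1$ by \eqref{shift}. We claim that, for $0\le i\le k$ and $w\in W_i$,
\begin{align}
\alpha_b(w)&=0&&\text{if }\kappa_b\le i,\label{c1}\\
\varphi_{a,j}(w)&=w_{a,j}&&\text{if }j\le\min(i+1,\kappa_a).\label{c2}
\end{align}
This is clear for $i=0$. Let $i\ge1$ and assume the claim for all smaller values. If $1\le l\le i$ and $w'\in W_l$, then \eqref{c1} for $l-1$ gives $(w',\alpha(w'))\in V_l$. Hence
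\[
K(w')=S(w',\alpha(w'))\in W_{l-1}.
\]
So the first $i$ steps of the closed loop from $w\in W_i$ are shifts. It follows that, for $t\le i$,
\[
h_a(K^t(w))=\begin{cases}w_{a,t+1},&t<\kappa_a,\\ \alpha_a(w),&t=\kappa_a.\end{cases}
\]
The first line is \eqref{c2}. The second line and \eqref{nil} give \eqref{c1}. The claim is proved.

By \eqref{c2}, $\varphi$ maps $W_i$ into itself. Since $D\varphi(0)=I$, it maps the germ $W_i$ onto itself. Then \eqref{c1} completes the proof of (N).

Finally, let $i\le\kappa_a$ and $(x,\nu)\in V_i$. Put $w=\varphi^{-1}(x)\in W_i$ and $\mu=\nu+\alpha(w)$. By \eqref{c1}, $\mu_b=\nu_b$ whenever $\kappa_b\le i$. So $(w,\mu)\in V_i$, and $w^+=S(w,\mu)\in W_{i-1}$. Applying \eqref{c2} to $w^+$ gives
\[
x_{a,i}^+=\varphi_{a,i}(w^+)=w^+_{a,i}=w_{a,i+1}.
\]
If $i<\kappa_a$, this equals $x_{a,i+1}$, by \eqref{c2} applied to $w$. If $i=\kappa_a$, it equals $\mu_a=\nu_a$. This proves (B2).
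\end{proof}

\subsection{Discussions}

\paragraph{Convergence.} For an analytic system, the formal and the analytic versions of Theorem \ref{main} give the same series, by uniqueness. Hence the formal Brunovsky form and the normalized formal transformation both converge.

\paragraph{Invariants.} Let $n_0=0$. A Brunovsky form is its own normal form, so the functions $f_{a,i}$ in \eqref{form} obey no further constraint beyond having no linear part. For equal indices they are therefore a complete set of free invariants under additive transformations. Put $q_i=\sum_b\max(\kappa_b-i,0)$, so that $\dim W_i=q_i$ and $\dim V_i=q_{i-1}$, and let $N_d(l)=\binom{l+d-1}{d}$. By inclusion and exclusion, $f_{a,i}$ has
\[
N_d(n+m)-N_d(n)-N_d(q_{i-1})+N_d(q_i)
\]
free coefficients of degree $d\ge2$. For $m=1$ and $d=2$ this number is $i$, and the sum over $i$ is Jin's $n(n+1)/2$.

\paragraph{The hypothesis (H2).} Assume (H1). Write $\xi=(\xi_0,\xi_c)$, and let $A$ be the nilpotent state matrix of \eqref{lin}. Suppose that $F(\cdot,0)$ has an invariant graph $\xi_c=\eta(\xi_0)$ tangent to $M$. Then (H2) holds after the substitution $\xi_c\mapsto\xi_c-\eta(\xi_0)$. Such a graph exists in the following cases.
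\begin{enumerate}
\item In the formal class. On homogeneous polynomials, $\eta\mapsto\eta\circ A_0-A\eta$ is an invertible operator minus a commuting nilpotent one, so the invariance equation can be solved in each degree.
\item In the class $C^r$ with $r$ finite. By \cite[Theorem 5.1]{HPS}, a $C^r$ map with linear part $A_0\oplus A$ has a local invariant $C^r$ manifold tangent to the first summand if $\|A\|\,\|A_0^{-1}\|^j<1$ for $1\le j\le r$. A nilpotent $A$ satisfies this in a suitable norm.
\item In every class, if $\xi_0$ is a parameter, that is, $\xi_0^+=\xi_0$. The fixed points form such a graph, because $I-A$ is invertible.
\end{enumerate}
In other cases (H2) is an assumption. Uniqueness in Theorem \ref{main} is relative to the chosen manifold.

\section{Computation of Brunovsky forms under general feedback}

From here on $n_0=0$, and all systems have linear part \eqref{lin}, which is now $S$. A \emph{feedback transformation} is a local diffeomorphism $T(\xi,\mu)=(\varphi(\xi),\beta(\xi,\mu))$ that fixes the origin. It carries $F$ to $T_*F=\varphi\circ F\circ T^{-1}$. If $T_*F$ again has linear part $S$, then $DT(0)$ is a linear symmetry of $S$. Up to this finite-dimensional group, it suffices to study transformations tangent to the identity.

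\subsection{Reduced forms and symmetries of the linear system}

\begin{definition}
A Brunovsky form is \emph{reduced} if $x_{a,\kappa_a}^+=\nu_a$ identically for all $a$. A transformation $T=(\varphi,\beta)$ tangent to the identity \emph{satisfies} (N$'$) if $\beta_a=\mu_a$ on $T^{-1}(V_{\kappa_a})$ for all $a$.
\end{definition}

\begin{definition}
For each $a$, let $\psi_a\in\C$ be a function of variables $y_{b,s}$ with $0\le s\le\kappa_b-\kappa_a$. Assume that it vanishes at the origin and has linear part $y_{a,0}$. Writing $z=(x,\nu)$, define $g_\psi$ by
\[
(g_\psi(z))_{a,i}=\psi_a\big((z_{b,i+s})_{b,s}\big),\qquad 1\le i\le\kappa_a+1 .
\]
\end{definition}

For $i\le\kappa_a$ the right side involves only states. So $g_\psi$ is a feedback transformation tangent to the identity. It carries $S$ to $S$, because one step of $S$ raises each second index by one.

\subsection{Computation of all normalizing transformations}

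\begin{theorem}\label{gen}
Let $F\in\C$ have linear part \eqref{lin}. The following hold in the class $\C$.
\begin{itemize}
\item[\rm(a)] Exactly one transformation $T_F$, tangent to the identity and satisfying {\rm(N$'$)}, carries $F$ to a reduced form. It is given by \eqref{phi} and $\beta_a=\varphi_{a,\kappa_a}\circ F$.
\item[\rm(b)] The transformations tangent to the identity that carry $F$ to a reduced form are exactly the maps $T_{(g_\psi)_*F}\circ g_\psi$. Each arises from exactly one $\psi$.
\item[\rm(c)] $F$ is feedback equivalent to $S$ if and only if $(T_F)_*F=S$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Call a map $E(x,\nu)=(x,\nu')$ \emph{neutral} if it is tangent to the identity, $\nu'=0$ on $\{\nu=0\}$, and $\nu'_a=\nu_a$ on $V_{\kappa_a}$ for each $a$. Since $V_i\subset V_{\kappa_b}$ for $\kappa_b<i$, a neutral map sends each $V_i$ into itself, and hence onto itself. So its inverse is neutral, and it carries Brunovsky forms to Brunovsky forms.

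Let $T_1(\xi,\mu)=(\varphi(\xi),\mu-\alpha(\xi))$ be the transformation of Theorem \ref{main}, and let $\bar F=(T_1)_*F$. By (B1) and (B2), the formula $\nu'_a=\bar F_{a,\kappa_a}(x,\nu)$ defines a neutral map $E$. Then $T_F=E\circ T_1$ gives a reduced form, and (N) gives (N$'$).

Conversely, let $T=(\varphi',\beta')$ satisfy (N$'$) and give a reduced form. Define $\alpha'$ by $\beta'(\xi,\alpha'(\xi))=0$, and put $T_1'(\xi,\mu)=(\varphi'(\xi),\mu-\alpha'(\xi))$. Condition (N$'$) at the points $T^{-1}(x,0)$ with $x\in W_{\kappa_a}$ shows that $T_1'$ satisfies (N). Together, (N) and (N$'$) show that $T_1'\circ T^{-1}$ is neutral. Hence $(T'_1)_*F$ is a Brunovsky form, and $\varphi'=\varphi$ by Theorem \ref{main}. Since $T_*F$ is reduced, $\beta'_a=\varphi_{a,\kappa_a}\circ F$.

(b) The listed maps give reduced forms by (a). Let $T$ be tangent to the identity, with $T_*F$ reduced. By (a), it suffices to show that $T\circ g_\psi^{-1}$ satisfies (N$'$) for exactly one $\psi$. Let
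\[
p_a(z)=(z_{b,\kappa_a+1+s})_{0\le s\le\kappa_b-\kappa_a}
\]
be the coordinate projection onto $V_{\kappa_a}$. The condition reads
\[
\psi_a\big(p_a(T^{-1}(x,\nu))\big)=\nu_a\qquad\text{for }(x,\nu)\in V_{\kappa_a}.
\]
The restriction of $p_a\circ T^{-1}$ to $V_{\kappa_a}$ is tangent to the identity, and so is invertible. This determines $\psi_a$, with the required linear part.

(c) Suppose $T_*F=S$, where $T=(\varphi',\beta')$. Replacing $T$ by $DT(0)^{-1}\circ T$, we may assume that $T$ is tangent to the identity. Put $y=\varphi'(R(w))$. By \eqref{past}, $y_{a,i}$ is the value of $\beta'_a$ on the incoming trajectory of $w$ at time $i-\kappa_a-1$. It depends only on the inputs applied up to that time, that is, on the $w_{b,j}$ with $j-\kappa_b\le i-\kappa_a$.

So $w\mapsto y$ is block triangular and tangent to the identity, and its inverse has the same structure. In particular
\[
w_{a,1}=\psi_a\big((y_{b,1+s})_{0\le s\le\kappa_b-\kappa_a}\big)
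\]
for some $\psi$. Then $g_\psi\circ T=(\varphi'',\beta'')$ carries $F$ to $S$ and has $\varphi''_{a,1}=h_a$. Apply Lemma \ref{nec2} to $\varphi''$ and the feedback defined by $\beta''=0$. It gives $\varphi''=\varphi$, and then $\beta''_a=\varphi_{a,\kappa_a}\circ F$. Hence $g_\psi\circ T=T_F$. The converse is trivial.
\end{proof}

\noindent\textbf{Remarks.} Parametrizing the normalizations by the symmetries of a model follows Chern and Moser \cite{CM}. Since $g_\psi$ preserves $S$ and is tangent to the identity, it does not change the quadratic part of a $C^2$ system. So all reduced forms in (b) have the same quadratic part.

\begin{corollary}\label{equal}
Let all indices equal $k$, and write $z_i=(z_{1,i},\dots,z_{m,i})\in\R^m$. For every local diffeomorphism $\psi$ of $(\R^m,0)$, the map
\begin{equation}\label{diag}
(z_1,\dots,z_{k+1})\mapsto(\psi(z_1),\dots,\psi(z_{k+1}))
\end{equation}
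carries reduced forms to reduced forms. Every feedback transformation between two reduced forms is of this kind.
\end{corollary}

\begin{proof}
The map \eqref{diag} preserves $\{\nu=0\}$, each $V_i$, and each equation $z_i^+=z_{i+1}$. This gives the first statement.

A linear symmetry $L=(\varphi,\beta)$ of $S$ satisfies $\varphi_{i+1}=\varphi_i\circ S$ for $i<k$, and $\beta=\varphi_k\circ S$. No $\varphi_i$ involves the input, so $\varphi_1$ depends only on $z_1$, and $L$ has the form \eqref{diag}. We may therefore assume that the given transformation is tangent to the identity. For equal indices $g_\psi$ has the form \eqref{diag}. If $F$ is reduced, so is $(g_\psi)_*F$, and $T_{(g_\psi)_*F}$ is the identity. Now apply Theorem \ref{gen}(b).
\end{proof}

The next form has the factor $x_1$ in place of $\nu$. Formal forms of this type are those of \cite{HT}.

\begin{corollary}\label{dual}
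An analytic single-input system with linear part \eqref{lin} is analytically feedback equivalent to a system
\[
x_j^+=x_{j+1}+x_1\sum_{l=j+2}^{n+1}x_l\,P_{jl}(x_1,\dots,x_l)\quad(j<n),\qquad x_n^+=\nu=x_{n+1},
\]
with analytic $P_{jl}$.
\end{corollary}

\begin{proof}
The pairs $(\xi,\xi^+)$ allowed by \eqref{sys} form a manifold $\Gamma$ with tangent space $\{\xi_j^+=\xi_{j+1},\ j<n\}$. Parametrize $\Gamma$ by $(\xi^+,\xi_1)$. This defines a system with state $\xi^+$, input $\xi_1$ and next state $\xi$. Its linear part is \eqref{lin} once the coordinates are numbered backwards.

Apply Theorem \ref{gen}(a) to this system and restore the numbering. We get state coordinates in which $x_j^+=x_{j+1}$ holds on $\Gamma$ if $x_1=0$, and also if $x_{j+1}^+=\dots=x_n^+=0$. Take $\nu=x_n^+$ as the input. If $x_{j+2}=\dots=x_{n+1}=0$, downward induction gives $x_l^+=x_{l+1}$ for $l=n,\dots,j$. So each monomial of $x_j^+-x_{j+1}$ contains $x_1$ and some $x_l$ with $l\ge j+2$. Group the monomials by the largest such $l$.
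\end{proof}

\section{Formal and analytic equivalence}

In this section the systems are analytic, with linear part \eqref{lin}. Their reduced forms converge, but a formal equivalence between two of them could still involve a divergent $\psi$. We exclude this in two cases and then show that it can occur. If $n=m$, every reduced form is $S$, so we assume $n>m$.

\subsection{Generic systems with any indices}

\begin{definition}
The system $F$ is \emph{nondegenerate} if the matrix
\[
\left(\frac{\partial^2F_{a,i}}{\partial\xi_{b,1}\,\partial\mu_c}(0)\right),
\]
with rows indexed by $(a,i,b)$, $i<\kappa_a$, and columns indexed by $c$, has rank $m$.
\end{definition}

The matrix has $m(n-m)\ge m$ rows, so this is an open and dense condition on the quadratic part. The next proof adapts the method of iterated reflection identities from CR geometry \cite{BER}. The incoming trajectory takes the place of the Segre sets used there.

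\begin{theorem}\label{nondeg}
Let $F$ and $\tilde F$ be analytic with linear part \eqref{lin}, and let $F$ be nondegenerate. Every formal feedback transformation $T=(\varphi,\beta)$ with $T_*F=\tilde F$ converges, and it is determined by the $k$-jet of $\varphi$ at $0$.
\end{theorem}

\begin{proof}
Split the state as $\xi=(y,y')$ with $y=(\xi_{b,1})_b$. The matrix $\partial F/\partial(y',\mu)$ is invertible. So the kernel of $DF(\xi,\mu)$ is a graph over the $y$-directions, and its projection to the state space has the form $\{\delta y'=\sigma(\xi,\mu)\,\delta y\}$. To first order, the entries of $\sigma$ are $-\partial F_{a,i}/\partial\xi_{b,1}$ with $i<\kappa_a$. Thus $\sigma(0)=0$, and nondegeneracy says that $\partial_\mu\sigma(0)$ is injective. Define $\tilde\sigma$ from $\tilde F$ in the same way.

Since $\varphi\circ F=\tilde F\circ T$, the map $DT$ sends $\ker DF$ to $\ker D\tilde F$. Writing $J_{pq}(\xi)$ for the blocks of $D\varphi(\xi)$, we get
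\begin{equation}\label{refl}
\tilde\sigma(\varphi,\beta)\,(J_{11}+J_{12}\sigma)=J_{21}+J_{22}\sigma .
\end{equation}
At the origin this gives $J_{21}(0)=0$, so $J_{11}(0)$ and $J_{22}(0)$ are invertible. Differentiating \eqref{refl} in $\mu$ at the origin shows that $\partial_\nu\tilde\sigma(0)$ is injective.

Multiply \eqref{refl} on the right by $(J_{11}+J_{12}\sigma)^{-1}$, and select $m$ entries of $\tilde\sigma$ with independent $\nu$-derivatives. The implicit function theorem gives
\[
\beta(\xi,\mu)=\Theta(\xi,\mu,j^1\varphi(\xi)).
\]
Here $j^l\varphi$ lists the derivatives of order at most $l$, and $\Theta$ is analytic near $(0,0,j^1\varphi(0))$. Substitute this in $\varphi\circ F=\tilde F(\varphi,\beta)$ and differentiate repeatedly in $(y',\mu)$. Since $\partial F/\partial(y',\mu)$ is invertible, we obtain
\begin{equation}\label{jets}
(j^l\varphi)(F(\xi,\mu))=\Theta_l(\xi,\mu,j^{l+1}\varphi(\xi)),\qquad l\ge0 .
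\end{equation}
Each $\Theta_l$ is analytic, is polynomial in the derivatives of order at least two, and depends only on $F$, $\tilde F$ and $D\varphi(0)$.

On the incoming trajectory of $w$ we have $\xi(-k)=0$. By \eqref{jets} and downward induction on $l$, the series $(j^l\varphi)(\xi(-l))$ in $w$ converges and is determined by $j^k\varphi(0)$. For $l=0$ this series is $\varphi\circ R$. Since $R$ is an analytic diffeomorphism, the assertion follows for $\varphi$, and then for $\beta$.
\end{proof}

\subsection{All single-input systems}

Let $m=1$, and let $z_i^+=z_{i+1}+f_i(z)$ be a reduced form with $f\ne0$. Recall that $f_n=0$ and that $\nu=z_{n+1}$ divides every $f_i$. We make two selections.

First, take the least $i$ with $f_i\ne0$. Expand $f_i=\sum_\gamma v_\gamma(s)\hat z^\gamma$, where $s=z_{i+1}$ and $\hat z$ lists the other variables. Note that $v_0=0$. Among the $\gamma$ of least length with $v_\gamma\neq0$, take the first in lexicographic order. Put $v=v_\gamma$, and let $p\ge0$ be its order at $s=0$.

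Second, let $d$ be the least degree that occurs in $f$. Take the least $j$ for which the part $f_j^{[d]}$ of degree $d$ is nonzero. Let $\omega z^\delta$ be its term with the largest exponent $e\ge1$ of $\nu$, ties being broken lexicographically.

\begin{definition}
For $q\ge2$ with $q\ne p$, let $I_q$ be the coefficient of $s^{p+q-1}$ in $v$. If $p\ge2$, let $I_p$ be the coefficient of $z^\delta\nu^{p-1}$ in $f_j$. The form is \emph{canonical} if $I_q=0$ for all $q\ge2$.
\end{definition}

\begin{theorem}\label{single}
Consider analytic single-input systems with linear part \eqref{lin}. Each one that is not feedback linearizable is analytically equivalent to a canonical form. The only formal feedback transformations between canonical forms are scalings $z\mapsto\lambda z$. Two systems, linearizable or not, that are formally equivalent are analytically equivalent.
\end{theorem}

\begin{proof}
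By Theorem \ref{gen} we may start from an analytic reduced form with $f\ne0$. By Corollary \ref{equal}, the equivalent reduced forms are given by
\begin{equation}\label{act}
\tilde f_l(\psi(z_1),\dots,\psi(z_{n+1}))=\psi(z_{l+1}+f_l(z))-\psi(z_{l+1}).
\end{equation}
Put $\lambda=\psi'(0)$. For $l=i$, the terms of least degree in $\hat z$ give
\begin{equation}\label{ode}
\lambda^{|\gamma|}\,\tilde v_\gamma(\psi(s))=\psi'(s)\,v_\gamma(s)
\end{equation}
for every $\gamma$ of that degree. By \eqref{act} and \eqref{ode}, the data $i,\gamma,p,d,j,\delta$ are the same for $\tilde f$ as for $f$. Scalings multiply each $I_q$ by a nonzero constant, so they preserve canonical forms.

Now let $\psi=s+\epsilon s^q+O(s^{q+1})$ with $q\ge2$, and write $v=s^pu(s)$. Then \eqref{ode} gives
\[
\tilde v=v+\epsilon(q-p)u(0)s^{p+q-1}+O(s^{p+q}),
\]
and \eqref{act} gives
\[
\tilde f_j=f_j+\epsilon\Big(qz_{j+1}^{q-1}f_j^{[d]}-\sum_{l=1}^{n+1}z_l^q\,\frac{\partial f_j^{[d]}}{\partial z_l}\Big)+O(z)^{d+q}.
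\]
Since $z_{j+1}$ is not $\nu$ and $e$ is maximal, the coefficient of $z^\delta\nu^{q-1}$ changes by $-\epsilon e\omega$. In every case, then, $\psi$ leaves $I_2,\dots,I_{q-1}$ unchanged and changes $I_q$ by a nonzero multiple of $\epsilon$. Hence exactly one formal $\psi$ with $\psi'(0)=1$ produces a canonical form. This also proves the statement about scalings.

For this $\psi$, the series $\tilde v=s^p\tilde u(s)$ has at most two terms. With $\psi=s(1+\chi(s))$, equation \eqref{ode} becomes
\[
s\chi'=(1+\chi)^p\,\frac{\tilde u(s+s\chi)}{u(s)}-1-\chi=:H(s,\chi),
\]
where $H$ is analytic and $H(0,0)=0$. The theorem of Briot and Bouquet \cite[Chapter 11]{Hi} says that such an equation has a unique formal solution vanishing at $0$, and that it converges, provided $H_\chi(0,0)$ is not a positive integer. We can always reduce to that case. Write $\chi=P+s^N\chi_1$, where $P$ is the Taylor polynomial of $\chi$ of degree $N$. Then $\chi_1$ solves an equation of the same type with $H_\chi(0,0)$ lowered by $N$. So $\psi$ converges.

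It follows that formally equivalent nonlinearizable systems are analytically equivalent. If a system is formally linearizable, Theorem \ref{gen}(c) in the formal class shows that its analytic reduced form is $S$. This settles the remaining case.
\end{proof}

\subsection{A counterexample with several inputs}

\begin{theorem}\label{counter}
For every $m\ge2$ there are two analytic systems, with $m$ inputs and all indices equal to $2$, that are formally but not analytically feedback equivalent.
\end{theorem}

\begin{proof}
We use Euler's divergent series $\eta(t)=\sum_{l\ge1}(l-1)!\,t^l$, the only formal solution of $t^2\eta'=\eta-t$. On $\R^m$, with coordinates $s_1,\dots,s_m$, let $\ell(s)=s_2$ and
\[
X=(s_1-s_2)\,\partial_1+s_2^2\,\partial_2,\qquad Y=s_1\,\partial_1+s_2^2\,\partial_2 .
\]
For $Z=X$ or $Y$, with flow $\exp(\tau Z)$, define the analytic reduced form
\[
F^Z:\qquad z_1^+=\exp\big(\ell(z_1)\ell(\nu)Z\big)(z_2),\qquad z_2^+=\nu .
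\]
The formal map $\psi(s)=(s_1-\eta(s_2),s_2,\dots,s_m)$ carries $X$ to $Y$ and preserves $\ell$. So \eqref{diag} carries $F^X$ to $F^Y$.

By Corollary \ref{equal}, an analytic equivalence would give an analytic diffeomorphism $\psi$ with
\[
\psi\big(\exp(\ell(z_1)\ell(\nu)X)(s)\big)=\exp\big(\ell(\psi(z_1))\,\ell(\psi(\nu))\,Y\big)(\psi(s)).
\]
Differentiate once in the second coordinate of $z_1$ and once in that of $\nu$, at $z_1=\nu=0$. This gives $D\psi\,X=c\,Y\circ\psi$ for a constant $c$. Both $DX(0)$ and $DY(0)$ have trace $1$, so $c=1$.

The first component of $\psi$ therefore satisfies $X\psi_1=\psi_1$, and its linear part is a nonzero multiple of $s_1-s_2$. Thus $\{\psi_1=0\}$ meets the invariant $(s_1,s_2)$-plane in an invariant analytic curve $s_1=\zeta(s_2)$. Invariance means $s_2^2\zeta'=\zeta-s_2$. So $\zeta=\eta$, which diverges, a contradiction.
\end{proof}

\section{Algorithm and examples}

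\begin{algorithm}\label{alg}
Computation of the exact Brunovsky form of a system that satisfies (H1) and (H2).
\begin{description}
\item[Step 1] Compose $F$ with itself $k$ times, as in Definition \ref{defR}, to get $R$.
\item[Step 2] Invert $R$ and read off $h_1,\dots,h_m$ from \eqref{h}.
\item[Step 3] Solve \eqref{D} for $\alpha$, and form $K$.
\item[Step 4] Compute $\varphi$ from \eqref{phi}, and substitute $x=\varphi(\xi)$, $\mu=\nu+\alpha(\xi)$.
\item[Step 5] For the reduced form (with $n_0=0$), take $\varphi_{a,\kappa_a}\circ F$ as the new inputs instead.
\end{description}
\end{algorithm}

Each step can be performed on $d$-jets. So the same five steps give all terms up to any degree $d$.

\begin{example}
Find the exact form of Example 2 of \cite{Jin}, taken without its remainder:
\[
\xi_1^+=q(\xi)+\mu^2,\qquad \xi_2^+=\mu+\mu^2,\qquad q(\xi)=\xi_2+\xi_1^2+\xi_2^2 .
\]
\end{example}

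\noindent\emph{Solution.} Let $\rho$ be the inverse of $s\mapsto s+s^2$, and let $\chi(s)=s+2s^2+2s^3+2s^4$. Step 1 gives $R(w)=(\chi(w_1)+w_2^2,\ w_2+w_2^2)$. Hence
\[
x_1=\chi^{-1}\big(\xi_1-\rho(\xi_2)^2\big),\qquad x_2=\chi^{-1}(q(\xi)).
\]
Since $q\circ F=\chi(\mu)+2q\mu^2+q^2$, the feedback is the small root of $\chi(\alpha)+2q\alpha^2+q^2=0$. These maps are algebraic. To second order they are
\[
\xi_1=x_1+2x_1^2+x_2^2,\qquad \xi_2=x_2-x_1^2+x_2^2,\qquad \mu=\nu-x_2^2,
\]
in agreement with \cite{Jin}. The Brunovsky form is
\[
x_1^+=x_2,\qquad
x_2^+=\chi^{-1}\big(\chi(\nu+\alpha)+2q(\nu+\alpha)^2+q^2\big)=\nu+2x_2\nu^2-4x_2^2\nu+O(x,\nu)^4,
\]
where $q=\chi(x_2)$. So the system is linear to second order, but no additive transformation linearizes it exactly. Its reduced form is linear.

\begin{example}
Find the form of the following system, with indices $(2,1)$:
\[
\xi_{1,1}^+=\xi_{1,2}+\xi_{2,1}^2+\xi_{2,1}\mu_2+\mu_2^2,\qquad \xi_{1,2}^+=\mu_1,\qquad \xi_{2,1}^+=\mu_2 .
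\]
\end{example}

\noindent\emph{Solution.} Here $R(w)=(w_{1,1}+w_{2,1}^2,\ w_{1,2},\ w_{2,1})$. Zero inputs solve \eqref{D}, so $\alpha=0$, and
\[
\varphi(\xi)=(\xi_{1,1}-\xi_{2,1}^2,\ \xi_{1,2}+\xi_{2,1}^2,\ \xi_{2,1}).
\]
The form is
\[
x_{1,1}^+=x_{1,2}+x_{2,1}\nu_2,\qquad x_{1,2}^+=\nu_1+\nu_2^2,\qquad x_{2,1}^+=\nu_2 .
\]
The term $\nu_2^2$ is allowed because $\nu_2$ vanishes on $V_2$. Nonlinear terms in the inputs alone cannot occur when the indices are equal.

\section{Conclusions}

Jin's discrete quadratic form is the second-order part of an exact local form. That form exists for every linearly controllable system with independent inputs, and more generally under (H1) and (H2). It is computed in finitely many steps without loss of regularity. In the controllable case, its ambiguity under general feedback is parametrized by the symmetries of the linear system.

Three questions are left open. The construction uses backward iterates of $\Lambda$, so it does not treat uncontrollable modes with eigenvalue zero. Theorems \ref{nondeg}, \ref{single} and \ref{counter} do not decide, for every list of indices, whether formal equivalence always implies analytic equivalence; the smallest undecided list is $(2,1)$. Finally, the method rests on trajectories with finitely many steps, and it makes no claim about the continuous-time forms of \cite{KK,Jin}.

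\end{document}
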